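# OSR: An Algorithm with the Optimal Success Probability for Pure Exploration under Constrained Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Nouli, Sentenac and Schiffer (2026) introduced Best Arm Identification (BAI) with a horizon $T$ and a budget $B$ on the realized regret against a baseline. Arms that beat the baseline refill the budget. This defeats the usual lower-bound arguments, and the complexity of the problem was left open. We determine the optimal success probability, up to an additive $o(1)$, for a broad class of many-armed Bernoulli instances and every position of the baseline. It equals the probability that a random growth process, which accelerates whenever a better arm is discovered, reaches a target by time $T$. We propose Optimal Screening with Reinvestment (OSR), a parameter-free algorithm that attains this value. No policy does better, even if it knows all the means up to a permutation.

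## 1 Introduction

In classical BAI, the resources of an experiment are fixed before it starts. In a live system, they may depend on what the experiment finds. Nouli et al. (2026) model this by limiting the cumulative shortfall against a known baseline. A pull that beats the baseline has negative cost, so a good arm can pay for the search for a better one.

Their algorithm, SHPRR, divides the budget among the phases of Sequential Halving according to a tuning parameter. They bound its error, and they point out that replenishment prevents a direct use of standard lower bounds. Two questions remain. What is the best achievable success probability, and how should the budget be spent to reach it?

We answer both questions when there are many arms, as in their experiments. A one-arm stopping problem defines a distribution function $\psi$, where $\psi(w)$ is the chance of discovering a given top arm by spending regret $w$. Assign each arm $j$ an independent discovery cost $X_j\sim\psi$. Let $\theta(w)$ be the largest advantage over the baseline among the arms with $X_j\le w$. The optimal success probability is

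$$
\mathbb P\left(\int_B^{B\vee X_1}\frac{dw}{\theta(w)}\le T\right)+o(1),
$$

where arm 1 is the best arm. The integral is the time needed to earn what the initial budget does not cover.

Our contributions are as follows. We prove that this value bounds every policy that knows the instance up to relabeling. The main step shows that, whatever the policy does with its earnings, its costs of discovering the top arms essentially dominate independent draws from $\psi$. We then give an algorithm that attains the value knowing only $K$, $B$, $T$ and the baseline mean. Neither direction loses a logarithmic or constant factor in the budgets. Finally, we compute the worth of replenishment when one, a few, or many arms beat the baseline.

## 2 Related Work

*Elimination Methods and Lower Bounds:* Successive Rejects (Audibert et al. 2010) and Sequential Halving (Karnin et al. 2013) attain the fixed-budget error exponent up to a logarithmic factor. Such a factor is in general necessary (Carpentier and Locatelli 2016; Degenne 2023). These results concern very small error probabilities, whereas we study the success probability itself. Simchowitz et al. (2017) prove fixed-confidence lower bounds, up to constants, for instances known up to a permutation. Our exchange of two truncated reward sequences comes from their Simulator technique.

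*Many Arms and Screening:* Li, Fan and Hong (2023) compute the limiting success probability of greedy procedures when all suboptimal means are equal. Cao et al. (2023) screen arms with a linear program built from a known prior, and show that it has a threshold solution. Our planning step is a program of this kind, learned from data. Our one-arm problem is a test of power one (Robbins and Siegmund 1974). Nested plans that are optimal at every level of effort are classical in search theory (Stone 1975). We also use successive elimination (Even-Dar et al. 2006) and the martingale dual of optimal stopping (Rogers 2002).

*Costs, Constraints and Ruin:* Li and Cheung (2024, 2026) study BAI with nonnegative consumption. Replenishable budgets appear in conservative bandits (Wu et al. 2016) and survival bandits (Riou et al. 2022), where the objective is cumulative reward. The closest work is Nouli et al. (2026). We keep their model. They analyze one algorithm and prove no lower bound.

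## 3 Problem Setting

### 3.1 Bandit Model

There are $K\ge2$ arms with rewards in $[0,1]$ and means $\mu_1>\mu_2\ge\dots\ge\mu_K$. The baseline cannot be pulled, and its mean $\mu_0\in[0,\mu_1]$ is known. We write

$$
\Delta_i=\mu_1-\mu_i,\qquad \Delta_0=\mu_1-\mu_0,\qquad \theta_i=(\mu_i-\mu_0)_+ .
$$

At round $t$, a possibly randomized policy pulls arm $k_t$ and observes $r_t$. It stops at time $\tau$ and recommends an arm $\phi$.

**Constraints.** The remaining budget after $t$ pulls is $B+\sum_{s\le t}(r_s-\mu_0)$. A policy is *feasible* if, almost surely, $\tau\le T$ and the remaining budget is never negative.

**Objective.** Let $\mathrm{OPT}$ be the supremum of $\mathbb P(\phi=1)$ over feasible policies, when rewards are Bernoulli and the arms are presented in uniformly random order. The policy may depend on all the means.

## 4 Structural Properties of Regret Budgets

**A one-arm problem.** A *rule* is a randomized stopping time $\sigma\in\{0,1,\dots,\infty\}$ for a sequence of coin tosses. Stopping means discarding the arm. We write $P_\mu$ and $E_\mu$ when the coin has bias $\mu$. Define

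$$
\Psi(t,w)=\sup\Big\{P_{\mu_1}(\sigma=\infty):\ \sum_{i\ge2}E_{\mu_i}\sigma\le t,\ \ \sum_{i\ge2}\Delta_iE_{\mu_i}\sigma\le w\Big\},\qquad \psi(w)=\Psi(T,w).
$$

Let $\mathrm{kl}_i=\mathrm{kl}(\mu_i,\mu_1)$ denote the Bernoulli relative entropy.

**Proposition 4.1.** *The function $\Psi$ is nondecreasing and concave, and*

$$
\Psi(t,w)\le1-\exp\left(-\min\left\{\frac{t}{\sum_{i\ge2}1/\mathrm{kl}_i},\ \frac{w}{\sum_{i\ge2}\Delta_i/\mathrm{kl}_i}\right\}\right).
$$

Hence $\psi$ is a continuous distribution function, with its missing mass placed at $+\infty$.

**What the one-arm problem misses.** The function $\psi$ describes a search with fixed funds. Under signed consumption, each discovery changes the rate at which funds arrive. Let $X_1,\dots,X_K$ be independent with distribution function $\psi$, and define

$$
\theta(w)=\max\{\theta_j:X_j\le w\},\qquad
V=\mathbb P\left(\int_B^{B\vee X_1}\frac{dw}{\theta(w)}\le T\right),
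$$

with $\max\emptyset=0$ and $1/0=\infty$.

**A regret-specific bound.** Fix $\kappa\in(0,1/2)$ and let $I=\lceil T^\kappa\rceil$. A problem is *$\kappa$-regular* if $\mu_1,\dots,\mu_K\in[\kappa,1-\kappa]$ and the following hold.

- **(A1)** $\Delta_2\ge T^{\kappa-1/2}$ and $B\ge T^{1/2+\kappa}$.
- **(A2)** Either $\Delta_0=0$, or $K\ge I$ and $\Delta_j\le\kappa^{-1}(j/i)^\kappa\Delta_i$ for all $2\le j\le i\le I$.
- **(A3)** $\psi(B)\ge\kappa$.

Condition (A1) says that no single arm needs a noticeable part of the horizon, and that the budget exceeds the reward noise. Condition (A2) says that the best arm is not isolated from its nearest rivals. Condition (A3) says that the initial budget gives some chance of discovery. Beyond the top $I$ arms, the means may have any shape and spread over many scales.

Throughout, $o(1)$ tends to zero as $T\to\infty$, uniformly over $\kappa$-regular problems.

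**Theorem 4.1.** *For $\kappa$-regular problems, $\mathrm{OPT}\le V+o(1)$.*

Theorem 5.1 gives the reverse inequality. Together they yield the following.

**Corollary 4.1 (The worth of replenishment).** *Consider $\kappa$-regular problems in which exactly $J$ arms have mean above $\mu_0$.*

1. *If $J\le1$, then $\mathrm{OPT}=\psi(B)+o(1)$.*
2. *If $J\ge1$ is fixed and $T\theta_J\ge B\log T$, then $\mathrm{OPT}=1-(1-\psi(B))^J+o(1)$.*
3. *If $J\to\infty$, then $\mathrm{OPT}=\psi(B+T\Delta_0)+o(1)$.*

Replenishment is thus worthless if only the best arm beats the baseline. With $J$ such arms and a long horizon, it raises the failure probability to the power $J$. With many such arms, it is worth exactly $T\Delta_0$ additional budget.

## 5 OSR Algorithm

OSR estimates the one-arm problem from a small sample of arms. It then screens all arms with increasingly lenient rules. When the budget runs low, it pulls the best arm found so far, just long enough to pay for the next stage. Set

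$$
\lambda=\log T,\quad \Lambda=\lceil e^{\sqrt\lambda}\rceil,\quad \eta=\lambda^{-1/2},\quad h=B/\lambda,\quad m=\lceil T/\Lambda^8\rceil .
$$

**Races.** A *race* on a set of arms uses fresh samples and has rounds $t=1,\dots,\Lambda^2m$. Round $t$ pulls each active arm once. It then drops the arms whose average is more than $\Lambda/\sqrt t$ below the maximum of $\mu_0$ and the active averages. The estimate $\hat\mu_i$ is the last average of arm $i$. The *winner* is the arm with the largest estimate.

**Guards.** Let $S_s$ count the heads in $s$ tosses. The *guard* $\gamma_y$ is the first $s\ge1$ at which

$$
sy-S_s\ge s2^{-j-2}+L_j2^{j-1}\quad\text{for some } j\in\{0,\dots,\lceil\log_2T\rceil\}.
$$

We take $L_j=\sqrt\lambda$ unless stated otherwise.

**Lemma 5.1.** *We have $P_y(\gamma_y<\infty)\le\sum_je^{-L_j}$. If $g=y-\mu\ge1/T$ and $2^{-j}\le g<2^{1-j}$, then $P_\mu(\gamma_y>s)\le e^{-sg^2/2}$ for all $s\ge4L_j/g^2$.*

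**Planning.** After a race on a pilot set $P$, let $y=\max(\mu_0,\max_{i\in P}\hat\mu_i)$. A rule is *admissible* if $\sigma\le\bar\gamma:=\gamma_y\wedge m$. An arm *passes* the rule if $\sigma=m$. Define

$$
\hat T(\sigma)=\Lambda^3\sum_{i\in P}E_{\hat\mu_i}\sigma,\qquad
\hat C(\sigma)=\Lambda^3\sum_{i\in P}(y-\hat\mu_i)E_{\hat\mu_i}\sigma .
$$

The plan is a sequence of admissible rules $0=\sigma_0\le\sigma_1\le\dots\le\sigma_R$.

- *Slack horizon,* $\hat T(\bar\gamma)\le\eta T$. Let $R=1+\lfloor\hat C(\bar\gamma)/h\rfloor$. The rule $\sigma_q$ maximizes $P_y(\sigma=m)$ subject to $\hat C(\sigma)\le qh$.
- *Tight horizon,* $\hat T(\bar\gamma)>\eta T$. Let $\hat\sigma$ maximize $P_y(\sigma=m)$ subject to
$$\hat T(\sigma)\le(1-3\eta)T,\qquad \hat C(\sigma)\le(1-3\eta)\big(B+T(y-\mu_0)\big).$$
Let $R=1+\lfloor\hat C(\hat\sigma)/h\rfloor$. Each arm draws a uniform stage in $\{1,\dots,R\}$. Its rule is $0$ before that stage and $\hat\sigma$ from then on.

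A *threshold rule* stops at the first $s<m$ at which $S_s$ is below a prescribed level depending on $s$, and otherwise at $m$.

**Lemma 5.2.** *The maximizers can be chosen as mixtures of threshold rules. With a slack horizon they can also be chosen nested, with $\hat C(\sigma_q)-\hat C(\sigma_{q-1})\le h$.*

We make these choices. During screening, each reward $r$ is converted into a toss with bias $r$. The rules are randomized independently across arms.

> **Algorithm 1: Optimal Screening with Reinvestment (OSR)**
>
> 1. Put each arm in $P$ independently with probability $\Lambda^{-3}$, and race $P$. The winner, or an arbitrary arm if $P=\emptyset$, is the first *leader*.
> 2. If $y\in\{0,1\}$, return the leader. Otherwise compute $\sigma_1,\dots,\sigma_R$.
> 3. For $q=1,\dots,R$:
>    - **Earn.** While the remaining budget is below $\eta B$, pull the leader.
>    - **Screen.** Extend each arm's screening sequence until $\sigma_q$ stops.
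>    - **Update.** Race the first leader and all arms that have passed. The winner becomes the leader.
> 4. Return the leader.
>
> Before any pull, halt if $T$ pulls have been made or the remaining budget is below 1. In that case return the current leader, or any arm if there is none.

The halting condition makes OSR feasible on every instance.

**Theorem 5.1.** *For $\kappa$-regular problems with arbitrary reward distributions on $[0,1]$, OSR satisfies $\mathbb P(\phi=1)\ge V-o(1)$. Consequently $\mathrm{OPT}=V+o(1)$.*

## 6 Examples

**Polynomial gaps.** Let $\Delta_i\asymp(i/K)^p$ for $i\ge2$, with $0<p<1$ and means bounded away from 0 and 1. Fix $b,t,\epsilon>0$ and take

$$
B=bK,\qquad \max(tK,K^{2p+\epsilon})\le T\le K^{2-\epsilon}.
$$

For small $\kappa$, conditions (A1) and (A2) hold for every baseline. For (A3), take the guard $\gamma_{\mu_1}$ with $L_j=L+j$ and $L\ge1$. It discards the best arm with probability at most $2e^{-L}$, and $E_{\mu_i}\gamma_{\mu_1}=O((L+\log(K/i))\Delta_i^{-2})$. Its two costs are therefore $O(L\max(K,K^{2p+\epsilon}))$ and $O(LK)$. Running it with a small constant probability proves (A3). The same guard shows that $V$ is close to 1 when $b$ and $t$ are large.

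**Comparison with SHPRR.** Take $p<1/2$ and $T=tK$. In its first $\lceil\log_2\log_2K\rceil$ phases, SHPRR makes $o(K)$ pulls and retains $o(K)$ arms. Under a random ordering, the best arm is neither pulled nor retained with probability $1-o(1)$. The success probability of SHPRR thus tends to zero for every rationing parameter, while that of OSR can be arbitrarily close to one.

**Best-arm baseline.** If $\mu_0=\mu_1$, condition (A2) is void. The theorems then cover isolated best arms as well.

## 7 Conclusion

We identified the optimal success probability of regret-budgeted BAI on regular instances and attained it without tuning. The results are asymptotic, and our choice of $\Lambda$ serves the proof rather than practice. We do not treat budgets of order $\sqrt T$ or less, an isolated best arm strictly above the baseline, or the rate at which the error vanishes when $V\to1$.

---

# Supplementary Material

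## A Proof of the Main Theorems

**Notation.** We argue along an arbitrary sequence of $\kappa$-regular problems with $T\to\infty$, which gives uniformity. Constants may depend on $\kappa$ and on the fixed numbers $n,\epsilon$ below. The symbol $\tilde O$ hides powers of $\lambda$, and "w.h.p." means with probability $1-o(1)$. Note that $\Lambda=T^{o(1)}$, while $\Lambda$ exceeds every fixed power of $\lambda$.

Proposition 4.1, (A3) and $\mathrm{kl}_i\le2\Delta_i^2/\kappa$ give

$$
\sum_{i\ge2}\Delta_i^{-2}=O(T),\qquad\sum_{i\ge2}\Delta_i^{-1}=O(B).\tag{1}
$$

In particular $K=O(T)$. If $\Delta_0>0$, splitting the first sum at rank $I$ gives

$$
\sum_{i\ge2}\Delta_i^{-2}=O(T^{1-\kappa}+B/\Delta_I).\tag{2}
$$

Fix an integer $n$ and $\epsilon>0$. If $\Delta_0=0$, take $n=1$. We call arms $1,\dots,n$ the *top arms*. For $u\in\mathbb R^n$ put

$$
x_j=\inf\{w\ge0:\psi(w)\ge u_j\},\qquad\theta^-(w)=\max\{\theta_j:j\le n,\ x_j\le w\},\qquad\theta^+=\theta^-\vee\theta_n .
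$$

Let $\mathcal W^\pm$ be the set of $u$ with $\int_B^{B\vee x_1}dw/\theta^\pm(w)\le T$.

If $u$ is uniform on $[0,1]^n$, we may take $X_j=x_j$. Then $\theta^-=\theta=\theta^+$ on $[B,\infty)$ whenever some $x_j\le B$. A shift by $c$ in every coordinate moves the uniform law by at most $n|c|$ in total variation. Hence, for uniform $U$,

$$
\big|\mathbb P(U+c\mathbf 1\in\mathcal W^\pm)-V\big|\le n|c|+(1-\kappa)^n\mathbf 1\{\Delta_0>0\}.\tag{3}
$$

Both proofs end by letting $T\to\infty$, then $\epsilon\to0$, then $n\to\infty$.

### A.1 Proof of Theorem 4.1

Fix a feasible policy. The arms are placed in $K$ *slots* uniformly at random, and the policy addresses slots. Each arm has a tape of independent rewards. Let $N_i(t)$ count the pulls of arm $i$ up to time $t$.

**Probes.** The *share* of arm $i\ge2$ is $c_i=(1/T+\Delta_i/B)\Delta_i^{-2}$. By (A1) and (1), $c_i\le2T^{-2\kappa}$ and $\sum_ic_i=O(1)$. The gaps fall into $O(\lambda)$ dyadic intervals.

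Suppose first that every interval has total share below $\lambda^{-3}$. By Lemma 5.1, the guard $\gamma_{\mu_1}$ is then feasible in the definition of $\psi(B)$. Thus $V\ge\psi(B)=1-o(1)$, and there is nothing to prove.

Otherwise, let $[D,2D)$ be the interval closest to zero with share at least $\lambda^{-3}$. It contains at least $T^{2\kappa}/(2\lambda^3)$ arms. By pigeonhole, it contains a set $A$ of $I$ arms whose means lie within $\tilde O(DT^{-\kappa})$ of one another. We call them *probes*, and let $a$ be one of their means. Since $\Delta_I<2D$, (A2) gives $\Delta_n=O(DT^{-\kappa^2})$.

Let $H=\{i\notin A:\Delta_i\ge D\}$. The suboptimal arms outside $H$ have total share $O(\lambda^{-2})$.

Set $M=\lfloor\kappa^2\lambda/(32D^2)\rfloor$, and call the first $M$ entries of a tape its *prefix*. Change the prefix means of the probes to $a$, and those of the top arms to $\mu_1$. The relative entropy of this change is $\tilde O(T^{-\kappa})+O(M\Delta_n^2)=o(1)$. By Pinsker's inequality, it suffices to prove the bound in the modified model. We work in it from now on. The policy remains feasible by absolute continuity.

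**Coverage and spending.** An arm is *found* at its $M$-th pull. Let $Z_b$ be the likelihood ratio of the prefix of arm $b$, for bias $\mu_1$ against bias $a$. For $b\in A$,

$$
\mathbb EZ_b=1,\qquad\mathbb EZ_b^2\le(1+8D^2/\kappa)^M\le T^{\kappa/4}.\tag{4}
$$

Define

$$
\Pi_t=\frac1I\sum_{b\in A}Z_b\mathbf 1\{N_b(t)\ge M\},\qquad C_t=\sum_{s\le t}(\mu_1-r_s)\mathbf 1\{N_{k_s}(s)\le M\}.
$$

The process $C_t$ depends only on the slots pulled and the rewards seen. The arms outside $H$ contribute $O(\lambda B\sum_{i\notin H}c_i)=O(B/\lambda)$ to its compensator. By the maximal Azuma inequality, with probability at least $1-2T^{-2}$,

$$
\Big|C_t-\sum_{i\in H}\Delta_i\,(N_i(t)\wedge M)\Big|=O(B/\lambda)\quad\text{for all }t\le\tau.\tag{5}
$$

The next proposition says that coverage must be paid for along the realized trajectory, and not merely on average.

**Proposition A.1 (Cost of coverage).** *Let $w\ge B$ be deterministic, and let $\tau_w=\tau\wedge\inf\{t:C_t\ge w\}$. Then $\Pi_{\tau_w}\le\psi(w)+\epsilon$ w.h.p., uniformly in $w$.*

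The second says that the top arms are found at independent uniform levels of coverage.

**Proposition A.2 (Independent discoveries).** *On an extended probability space there is a uniform $U\in[0,1]^n$ for which the following holds w.h.p. If a top arm $j$ is found by time $t$, or if $t=\tau$ and $j=\phi$, then $U_j\le\Pi_t+\epsilon$.*

Choose a grid of at most $2+1/\epsilon$ points from $B$ to $B+T+1$, between which $\psi$ increases by at most $\epsilon$. Apply Proposition A.1 at each point. Since $\Pi_t$ is nondecreasing, w.h.p.

$$
\Pi_t\le\psi\big(B\vee\max_{s\le t}C_s\big)+2\epsilon\quad\text{for all }t\le\tau.\tag{6}
$$

**Growth of funds.** Let $\vartheta_s$ be the maximum of $\theta_n$ and of $\theta_j$ over the top arms found before round $s$. Put $g_t=B+\sum_{s\le t}\vartheta_s$.

The conditional mean of $r_s-\mu_0$ is at most $\vartheta_s$, except on pulls of top arms not yet found. The total excess on those pulls is at most $nM\Delta_n=o(B)$. On a pull of $i\in H$, the conditional mean is at most

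$$
\theta_n-(\Delta_i-\Delta_n)\le\vartheta_s-(1-o(1))\Delta_i .
$$

Feasibility, the maximal Azuma inequality and (5) therefore give $C_t\le(1+\epsilon)g_t$ for all $t\le\tau$, w.h.p.

The sequence $g_t$ is nondecreasing and starts at $B$. By concavity, $\psi((1+\epsilon)g_t)\le\psi(g_t)+\epsilon$. So (6) gives $\Pi_t\le\psi(g_t)+3\epsilon$.

Build $x_j$ and $\theta^+$ from $u=U-4\epsilon\mathbf 1$. By Proposition A.2, a top arm found by time $t$ has $x_j\le g_t$. Hence $g_s-g_{s-1}=\vartheta_s\le\theta^+(g_{s-1})$, and

$$
\int_{g_{s-1}}^{g_s}\frac{dw}{\theta^+(w)}\le1\quad\text{for every }s\le\tau .
$$

If $\phi=1$, then also $x_1\le g_\tau$. Summing over $s$ gives $U-4\epsilon\mathbf 1\in\mathcal W^+$. The theorem follows from (3). ∎

### A.2 Proof of Theorem 5.1

Let $\xi=m^{-1/2}$, so that $\xi=o(\Delta_2)$. We call a number of pulls *negligible* if it is $\tilde O(T/\Lambda)$, and an amount of regret *negligible* if it is $\tilde O(B/\Lambda)$. By (A1), regrets of order $T^{1/2+o(1)}$, such as $T\xi$, are negligible.

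The *loss* of a pull of arm $i$ is $(y-\mu_i)_+$. The expected gain $\mu_i-\mu_0$ of a pull is at least $y-\mu_0\ge0$ minus its loss. All screening and race samples are drawn in advance.

**Lemma A.1.** *With probability $1-O(T^{-2})$, a race has the following properties, whatever its set $S$. Let $v_S=\max(\mu_0,\max_{i\in S}\mu_i)$ and $e_i=\max(v_S-\mu_i,\xi)$. Arm $i$ is pulled at most $5\Lambda^2e_i^{-2}$ times, and $|\hat\mu_i-\mu_i|=\tilde O(e_i/\Lambda)$. If an arm of $S$ has mean $v_S$, the winner has mean at least $v_S-\xi$.*

In particular, arm 1 wins every completed race that it enters. Write $v=v_P$, $d(\mu)=\max(v-\mu,\xi)$ and $d_i=d(\mu_i)$.

**Proposition A.3 (Accuracy of the pilot).** *The following hold w.h.p.*

- *(a) $P$ contains no top arm, and $|y-v|=\tilde O(\xi/\Lambda)$. If $\Delta_0>0$, then $\mu_1-v\le\Delta_{\Lambda^4}$. For $i\ge\Lambda^5$, both $d_i$ and $y-\mu_i$ are at least $\Delta_i/2$.*
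- *(b) $\sum_id_i^{-2}=O(T)$ and $\sum_id_i^{-1}=O(B)$. Every admissible rule has $E_\mu\sigma^2=\tilde O(d(\mu)^{-4})$.*
- *(c) The length and loss of the pilot are negligible. Uniformly over admissible rules, so are $\hat T(\sigma)-\sum_iE_{\mu_i}\sigma$ and $\hat C(\sigma)-\sum_i(y-\mu_i)_+E_{\mu_i}\sigma$.*

**Proposition A.4 (Quality of the plan).** *On that event, for each $w\ge B$ some admissible rule has $\hat T(\sigma)\le(1-3\eta)T$, $\hat C(\sigma)\le(1-3\eta)w$ and $P_y(\sigma=m)\ge\psi(w)-o(1)$, uniformly in $w$.*

Condition on such a pilot. Then $R=\tilde O(1)$. The passing probability of a threshold rule increases with the bias. Since $m(y-v)^2=o(1)$, Pinsker's inequality gives

$$
P_\mu(\sigma_q=m)\ge P_y(\sigma_q=m)-o(1)\quad\text{for all }\mu\ge v.\tag{7}
$$

**A good event.** The following hold w.h.p.

1. Over every interval of rounds, realized and expected gains differ by at most $2\sqrt{T\lambda}$. This is the maximal Azuma inequality.
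2. Only arms $i<\Lambda^5$ pass. This follows from (a), Lemma 5.1 and a union bound.
3. Lemma A.1 holds for all races. Each update race has $v_S\ge v-\xi$, so its length is at most $\Lambda^7m$ and its loss is $O(\Lambda^7/\xi)$. The totals are negligible.
4. For every $q$, screening through stage $q$ has length $\hat T(\sigma_q)$ and loss $\hat C(\sigma_q)$, up to negligible terms. Indeed, both are sums of independent terms, with variances $\tilde O(mT)$ and $\tilde O(T)$ by (b). Apply (c), Chebyshev's inequality and a union bound over $q$.

Each screening step starts with budget at least $\eta B$. Together with its update, it costs at most $h$ plus a negligible amount, and $h=o(\eta B)$. So the budget never triggers a halt, as long as every earning pull has expected gain at least $-3\xi$.

**Tight horizon.** We first show that $T(\mu_1-y)\le o(B)$. This is clear if $\Delta_0=0$. Otherwise, Proposition A.3 and (2) give

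$$
\eta T<\hat T(\bar\gamma)=\tilde O(T/\Lambda+B/\Delta_I).
$$

Thus $T\Delta_I=\tilde O(B)$, and (A2) gives $T\Delta_{\Lambda^4}=o(B)$. The claim follows from (a).

By Proposition A.4, (7) and concavity, arm 1 passes $\hat\sigma$ with probability at least $\psi(B+T\Delta_0)-o(1)$. This is at least $V-o(1)$, because $\theta\le\Delta_0$. It remains to show that OSR completes all stages.

Suppose an earning pull is due after stage $q$, when $t$ pulls have been made. Assume inductively that all earlier earning pulls had loss at most $3\xi$. With $z=q/R$,

$$
\eta B>B+t(y-\mu_0)-z\hat C(\hat\sigma)-o(\eta B).
$$

The constraint on $\hat C(\hat\sigma)$ turns this into

$$
t(y-\mu_0)<z(1-3\eta)T(y-\mu_0)-\eta B .
$$

So $T(y-\mu_0)>\eta B$, which forces $v>\mu_0$. By Lemma A.1, the leader then has mean at least $v-2\xi\ge y-3\xi$. This completes the induction.

The same inequality gives $t<z(1-3\eta)T$. After the last earning pull, the remaining stages take at most $(1-z)(1-3\eta)T+o(\eta T)$ pulls. If there is no earning pull, this holds with $z=0$. So the horizon is never reached.

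**Slack horizon.** Put $w_q=qh/(1-3\eta)$, and $\sigma_q=\sigma_R$ for $q>R$. Top arms below the baseline do not affect $\theta^-$. The other top arms have mean at least $v$, by (a). By Proposition A.4 and (7), whenever $w_q\ge B$, each of these passes $\sigma_q$ with probability at least $\psi(w_q)-\epsilon$.

The rules are nested and the arms are independent. Quantile coupling therefore gives a uniform $U\in[0,1]^n$ with the following property. If $x_j$ and $\theta^-$ are built from $U+\epsilon\mathbf 1$, each such arm $j$ passes $\sigma_q$ whenever $w_q\ge B\vee x_j$.

Assume $U+\epsilon\mathbf 1\in\mathcal W^-$, and let $q^*$ be the first $q$ with $w_q\ge B\vee x_1$. We show that OSR completes stage $q^*\wedge R$.

Earning after a stage $q<q^*$ occurs only if $qh>(1-2\eta)B$. In that case $B\le w_{q-1}<w_q<x_1$. Finiteness of the integral then gives $\theta^-(w_q)>0$. By Lemma A.1, the leader has expected gain at least $\theta^-(w_q)-\xi$. The amount to be earned is at most $h$ plus a negligible term. So this earning step takes at most

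$$
\frac{(1+\eta)h}{\theta^-(w_q)}\le(1-2\eta)\int_{w_{q-1}}^{w_q}\frac{dw}{\theta^-(w)}
$$

pulls. These bounds sum to at most $(1-2\eta)T$. The pilot, screening and races take at most $\eta T+o(\eta T)$ pulls.

Stage $q^*\wedge R$ is therefore completed. Arm 1 is then the leader and remains so. The theorem follows from (3). ∎

### A.3 Proof of Corollary 4.1

For part 1, $\theta$ vanishes on $[0,X_1)$, so $V=\psi(B)$.

For part 2, the integral is infinite if $X_j>B$ for all $j\le J$. Otherwise it is at most $T$ whenever $X_1\le\lambda B$. It thus suffices to show that $\psi(\lambda B)\to1$. We have $B\le T\theta_J\le T\Delta_{J+1}$, so (2) and (A2) give $\sum_i\Delta_i^{-2}=O(T^{1-\kappa^2})$. The guard $\gamma_{\mu_1}$ therefore has costs $o(T)$ and $O(\sqrt\lambda B)$, as required.

For part 3, $\theta\le\Delta_0$ gives $V\le\psi(B+T\Delta_0)$. Conversely, $\Delta_{J\wedge I}\le\Delta_0$, so (A2) gives $\Delta_n=o(\Delta_0)$ for fixed $n$. With probability at least $1-(1-\kappa)^n$ we have $\theta(B)\ge\Delta_0-\Delta_n$. By concavity, $V\ge\psi(B+T\Delta_0)-(1-\kappa)^n-o(1)$. ∎

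## B Proof of the Propositions

### Proof of Proposition 4.1

Monotonicity is clear, and concavity follows by mixing rules. If $E_{\mu_i}\sigma<\infty$, a change of measure, Jensen's inequality and Wald's identity give

$$
P_{\mu_1}(\sigma<\infty)\ge\exp(-\mathrm{kl}_i\,E_{\mu_i}\sigma).
$$

Insert the resulting lower bounds on $E_{\mu_i}\sigma$ into the two constraints. ∎

### Proof of Proposition A.1

Write $N_i=N_i(\tau_w)\wedge M$. For $i\in H$ put

$$
\ell_i=\lceil4\sqrt\lambda/\Delta_i^2\rceil,\qquad M_i=\lfloor\kappa^2\lambda/(32\Delta_i^2)\rfloor .
$$

Then $M_i\le M$ and $\ell_i/M_i=O(\lambda^{-1/2})$.

For a probe $b$, let $Z_b^i$ be the likelihood ratio of its first $M_i$ entries, for bias $\mu_i$ against bias $a$. Since $|\mu_i-a|\le\Delta_i$, it has mean 1 and second moment at most $T^{\kappa/4}$.

**Step 1: prices.** Let $(\alpha/T,\beta/w)$ be a supergradient of $\Psi$ at $(T,w)$. Monotonicity gives $\alpha,\beta\ge0$, and evaluation at the origin gives $\alpha+\beta\le1$. Put

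$$
p_i=\alpha/T+\beta\Delta_i/w\le c_i\Delta_i^2,\qquad v_0=\psi(w)-\alpha-\beta .
$$

Every rule with finite costs satisfies $P_{\mu_1}(\sigma=\infty)-\sum_{i\ge2}p_iE_{\mu_i}\sigma\le v_0$.

Given a stopping time $\rho\le M$, apply this to the rule $\sigma$ that equals $\gamma_{\mu_1}\wedge\rho$ if $\rho<M$, and $\gamma_{\mu_1}$ otherwise. For $i\in H$ we have $\sigma\le\rho\wedge\ell_i+(\gamma_{\mu_1}-\ell_i)_+$. By Lemma 5.1, the last term has mean $o(\Delta_i^{-2})$. The arms outside $H$ cost $O(\sqrt\lambda\cdot\lambda^{-2})$ in total. Hence, uniformly in $\rho$,

$$
P_{\mu_1}(\rho=M)-\sum_{i\in H}p_iE_{\mu_i}[\rho\wedge\ell_i]\le v_0+o(1).\tag{8}
$$

On the event (5), we also have

$$
\sum_{i\in H}p_iN_i\le\alpha+\beta+o(1).\tag{9}
$$

This sum never exceeds $1+T$, so its expectation is $O(1)$.

**Step 2: the probes behave like a single rule.** For a probe $b$ and $s\le M$, define

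$$
G_b(s)=Z_b\mathbf 1\{s=M\}-\sum_{i\in H}p_iZ_b^i\,(s\wedge\ell_i).
$$

Since $\sum_ip_i\ell_i=O(\sqrt\lambda)$, the variable $G^*=\max_s|G_b(s)|$ has $\|G^*\|_2=\tilde O(T^{\kappa/8})$.

Let $\mathcal G_s$ be generated by the first $s$ entries of tape $b$. Let $Y_b$ be the Snell envelope of $\bar G_b(s)=\mathbb E[G_b(s)\mid\mathcal G_s]$. The left side of (8) equals $\mathbb EG_b(\rho)$, so $Y_b(0)\le v_0+o(1)$. Write the Doob decomposition $Y_b=Y_b(0)+\mathsf M_b-\mathsf A_b$, where $\mathsf A_b$ is predictable and nondecreasing. Then

$$
\bar G_b(s)\le v_0+o(1)+\mathsf M_b(s)\quad\text{for all }s\le M.
$$

By Doob's inequality, $Y^*=\max_s|Y_b(s)|$ has $\|Y^*\|_2\le2\|G^*\|_2$. Predictability gives

$$
\mathbb E\,\mathsf A_b(M)^2\le2\,\mathbb E\sum_{s<M}\big(\mathsf A_b(s+1)-\mathsf A_b(s)\big)\big(Y_b(s)-Y_b(M)\big)\le4\|Y^*\|_2\|\mathsf A_b(M)\|_2 .
$$

So $\|\mathsf M_b(M)\|_2=\tilde O(T^{\kappa/8})$.

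Consider the filtration of the run, enlarged by the assignment of arms to slots. The processes $t\mapsto\mathsf M_b(N_b(t)\wedge M)$ are martingales in it. No two of them move in the same round, so they are orthogonal. Their average at time $\tau_w$ thus has second moment $\tilde O(T^{\kappa/4}/I)=o(1)$.

Given this history at $\tau_w$, the unread entries are independent. The differences $G_b(N_b)-\bar G_b(N_b)$ are therefore conditionally independent and centered, and their average obeys the same bound. We conclude that

$$
\Pi_{\tau_w}\le v_0+\sum_{i\in H}p_i\hat N_i+o_{\mathbb P}(1),\qquad\text{where }\hat N_i=\frac1I\sum_{b\in A}Z_b^i\,(N_b\wedge\ell_i).\tag{10}
$$

**Step 3: the other arms face the same rule.** Put

$$
Q=\sum_{i\in H}p_i(\hat N_i-N_i\wedge\ell_i),\qquad F=\min(1,Q_+).
$$

We show that $\mathbb E[FQ]\to0$.

Fix $i\in H$ and $b\in A$, and let $\mathbb P'$ be the law with density $Z_b^i$. Under $\mathbb P'$, the first $M_i$ entries of both tapes have bias $\mu_i$. Let $\iota$ exchange these two initial segments, and also exchange the slots of $i$ and $b$. The map $\iota$ preserves $\mathbb P'$. It does not change what the policy sees, up to and including the first time one of the two slots reaches $M_i$ pulls.

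Each of the two arms is therefore equally likely to reach $M_i$ pulls first. The event $\mathcal E=\{N_i<M_i,\ N_b<M_i\}$ is invariant under $\iota$, and

$$
\mathbb P'(\mathcal E^c)\le2\,\mathbb P'(N_i\ge M_i).
$$

On $\mathcal E$, the map $\iota$ leaves $\tau_w$ unchanged, exchanges $N_i$ and $N_b$, and fixes all other counts. Hence, on $\mathcal E$,

$$
|F\circ\iota-F|\le p_i\ell_i+\frac1I\sum_{i'\in H}p_{i'}\ell_{i'}\big(Z_b^{i'}+Z_b^{i'}\circ\iota\big).
$$

Since $\mathbb E[Z_b^iZ_b^{i'}]\le T^{\kappa/4}$, the right side has $\mathbb P'$-mean $\tilde O(T^{-3\kappa/4})$. Applying $\iota$ on $\mathcal E$ now gives

$$
\mathbb E\big[Z_b^iF\,(N_b\wedge\ell_i)\big]\le\mathbb E\Big[Z_b^i\big\{F\,(N_i\wedge\ell_i)+2\ell_i\mathbf 1\{N_i\ge M_i\}\big\}\Big]+\ell_i\,\tilde O(T^{-3\kappa/4}).
$$

The expression in braces is at most $3\ell_i$ and does not depend on $b$. The probe tapes are independent, so $\mathbb E|I^{-1}\sum_bZ_b^i-1|\le T^{-3\kappa/8}$. Average over $b$, multiply by $p_i$ and sum over $i$. By Markov's inequality,

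$$
\mathbb E[FQ]\le2\sum_{i\in H}p_i\ell_i\,\mathbb P(N_i\ge M_i)+o(1)\le O(\lambda^{-1/2})\,\mathbb E\sum_{i\in H}p_iN_i+o(1)=o(1).
$$

As $FQ=\min(Q_+,Q_+^2)$, we obtain $Q_+\to0$ in probability. With (9) and (10), this gives

$$
\Pi_{\tau_w}\le v_0+\alpha+\beta+o_{\mathbb P}(1)=\psi(w)+o_{\mathbb P}(1).\qquad∎
$$

### Proof of Proposition A.2

Let $A^+=A\cup\{1,\dots,n\}$, and let $\mathcal S$ be the set of slots that it occupies. Condition on:

- the internal randomness of the policy;
- the slots and tapes of all arms outside $A^+$;
- the prefix lying in each slot of $\mathcal S$;
- the part after the prefix of the tape of each arm in $A^+$.

Only the bijection from $A^+$ to $\mathcal S$ remains random.

Give each slot of $\mathcal S$ a weight proportional to the likelihood ratio of its prefix, with total weight 1. By Bayes' formula, the slots of the top arms are independent draws from these weights, conditioned to be distinct. The probes fill the other slots uniformly.

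By (4), $I^{-1}\sum_{b\in A}Z_b\to1$ and $\max_{b\in A}Z_b/I\to0$ in probability. A top arm has $\mathbb EZ_j\le T^{\kappa/4}$. So the largest weight is $o_{\mathbb P}(1)$. Removing the conditioning on distinctness therefore changes the law by $o(1)$ in total variation.

*Open* a slot of $\mathcal S$, revealing its arm, at its $M$-th pull. After time $\tau$, open the recommended slot if it lies in $\mathcal S$ and is still closed. Then open the rest in a fixed order. The identities of the probes can be assigned in order of opening, from an independent uniformly ordered list. We condition on this list too. The next slot to be opened is then a function of which top arms were in the slots already opened. For independent draws, extend this function arbitrarily after a collision is revealed.

Lay the slots along $[0,1]$ in order of opening, as intervals whose lengths are their weights. Let $U_j$ be uniform in the interval of arm $j$. For independent draws, the $U_j$ are independent and uniform, by induction on the number of slots. Indeed, the first interval is deterministic, and each top arm falls in it independently with probability equal to its length. Given which arms do, the others are independent draws from the remaining weights.

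If $j$ is found by time $t$, then $U_j$ is at most the weight opened by time $t$. This weight is $\Pi_t+o_{\mathbb P}(1)$, uniformly in $t$. The recommendation adds at most one further weight. ∎

### Proof of Proposition A.3

The bounds below hold w.h.p. The pilot contains no top arm, and if $K\ge\Lambda^4$ it contains one of the best $\Lambda^4$ arms. Bernstein's inequality and a union bound give, for all $k\le K$,

$$
\Big|\Lambda^3\,|P\cap\{1,\dots,k\}|-k\Big|=O\big(\sqrt{k\Lambda^3\lambda}+\Lambda^3\lambda\big)\le k/\Lambda+\Lambda^5.\tag{11}
$$

Lemma A.1 gives $|y-v|=\tilde O(\xi/\Lambda)$. If $\Delta_0=0$, then $v=\mu_1$. Otherwise (A2) gives $\mu_1-v\le\Delta_{\Lambda^4}\le\kappa^{-1}\Lambda^{-\kappa}\Delta_{\Lambda^5}$. This proves (a).

For $r\in\{1,2\}$, part (a) gives $\sum_id_i^{-r}\le\Lambda^5\xi^{-r}+4\sum_{i\ge2}\Delta_i^{-r}$. With (1), this proves the first two claims of (b). The moment bound follows from $\sigma\le m$ if $d(\mu)=\xi$. Otherwise $y-\mu\ge d(\mu)/2$, and it follows from Lemma 5.1.

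For (c), let $f$ be Lipschitz on $[\kappa/2,1-\kappa/2]$, with $|f|=\tilde O(d^{-r})$ and $|f'|=\tilde O(d^{-r-1})$. We claim that

$$
\Big|\Lambda^3\sum_{i\in P}f(\hat\mu_i)-\sum_if(\mu_i)\Big|=\tilde O\Big(\Lambda^{-1}\sum_id_i^{-r}+\Lambda^5\xi^{-r}\Big).\tag{12}
$$

Fewer than $\Lambda^4$ arms have mean above $v$, and none of them is in $P$. We may replace their means by $v$ within the stated error. For $\mu_i\le v$,

$$
f(\mu_i)=f(\kappa)+\int_\kappa^vf'(\mu)\mathbf 1\{\mu<\mu_i\}\,d\mu,\qquad d(\kappa)^{-r}+\int_\kappa^{\mu_i}d(\mu)^{-r-1}d\mu=O(d_i^{-r}).
$$

Apply (11) to the set of all arms and to each set $\{i:\mu_i>\mu\}$. This proves (12) with $\mu_i$ in place of $\hat\mu_i$.

Taking $f=d^{-r}$ shows that $\Lambda^3\sum_{i\in P}d_i^{-r}$ is $O(T)$ for $r=2$ and $O(B)$ for $r=1$. By Lemma A.1, the length and loss of the pilot are therefore negligible. The same lemma gives $|f(\hat\mu_i)-f(\mu_i)|=\tilde O(d_i^{-r}/\Lambda)$. Summing over $P$ completes the proof of (12).

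Finally, let $f(\mu)=E_\mu\sigma$ for an admissible rule. The Cauchy–Schwarz inequality and Wald's second identity give

$$
|f'(\mu)|=\frac{|E_\mu[\sigma(S_\sigma-\mu\sigma)]|}{\mu(1-\mu)}\le\sqrt{\frac{E_\mu\sigma^2\,E_\mu\sigma}{\mu(1-\mu)}}=\tilde O(d(\mu)^{-3}).
$$

So (12) applies to $f$ with $r=2$. As $(y-\mu)_+\le2d(\mu)$, it also applies to $(y-\mu)_+f(\mu)$ with $r=1$. Both errors are negligible. ∎

### Proof of Proposition A.4

Take a rule $\sigma^*$ that is feasible in the definition of $\psi(w)$ and within $1/T$ of the supremum. Let $\zeta=\Delta_{\Lambda^5}$ if $\Delta_0>0$, and $\zeta=\Delta_2$ otherwise. Put $s_0=\lceil\lambda^2/\zeta^2\rceil<m$. Define the admissible rule $\sigma'$ as $\bar\gamma\wedge\sigma^*$ if $\sigma^*\le s_0$, and as $\bar\gamma$ otherwise.

By Proposition A.3(a), (A1) and (A2), $|\mu_1-y|=O(\Lambda^{-\kappa}\zeta)$. Hence $s_0(\mu_1-y)^2=o(1)$. Pinsker's inequality and Lemma 5.1 give

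$$
P_y(\sigma'=m)\ge P_y(\sigma^*>s_0)-P_y(\gamma_y<\infty)\ge\psi(w)-o(1).
$$

If $\gamma_y\le s_0$, then $\sigma'\le\sigma^*$. For $i\ge\Lambda^5$, Lemma 5.1 therefore gives

$$
E_{\mu_i}\sigma'\le E_{\mu_i}\sigma^*+Te^{-\lambda^2/8}.
$$

For these arms we also have $y-\mu_i\le\Delta_i+\xi$. The remaining arms contribute at most $\Lambda^5m$ pulls and loss $\tilde O(\Lambda^5/\xi)$.

By Proposition A.3(c), $\hat T(\sigma')\le(1+\eta)T$ and $\hat C(\sigma')\le(1+\eta)w$. The required rule runs $\sigma'$ with probability $1-4\eta$, and otherwise stops at once. ∎

## C Proof of the Helper Lemmas

### Proof of Lemma 5.1

By Hoeffding's lemma, $\exp(8a(sy-S_s)-8a^2s)$ is a supermartingale under $P_y$ for every $a>0$. Ville's inequality gives

$$
P_y(\exists s:\ sy-S_s\ge as+b)\le e^{-8ab}.
$$

Take $a=2^{-j-2}$ and $b=L_j2^{j-1}$, and sum over $j$.

For the second claim, $\gamma_y>s$ implies $sy-S_s<sg/4+L_j/g\le sg/2$. Thus $S_s-s\mu>sg/2$, and Hoeffding's inequality applies. ∎

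### Proof of Lemma 5.2

Fix $\alpha_0,\alpha_1,\alpha_2\ge0$, and consider maximizing

$$
\alpha_0P_y(\sigma=m)-\alpha_1\hat T(\sigma)-\alpha_2\hat C(\sigma).
$$

Under $P_y$, this is an optimal stopping problem. Continuing after $s$ tosses with $z$ heads costs

$$
c(s,z)=\Lambda^3\sum_{i\in P}\big(\alpha_1+\alpha_2(y-\hat\mu_i)\big)\Big(\frac{\hat\mu_i}y\Big)^z\Big(\frac{1-\hat\mu_i}{1-y}\Big)^{s-z}.
$$

This cost is nonincreasing in $z$, since $\hat\mu_i\le y$. The value function satisfies $u(m,z)=\alpha_0$. For $s<m$ it is zero where the guard stops, and elsewhere

$$
u(s,z)=\max\{0,\ y\,u(s+1,z+1)+(1-y)\,u(s+1,z)-c(s,z)\}.
$$

By backward induction, $u$ is nondecreasing in $z$. Stopping as soon as $u=0$ is thus an optimal threshold rule. This holds for all nonnegative multipliers. By the separating hyperplane theorem, every admissible rule is then weakly dominated, in all three criteria, by a mixture of threshold rules.

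Now take $\alpha_0=1$ and $\alpha_1=0$. The function $u$ is nonincreasing in $\alpha_2$, so the corresponding optimal rules are nested. The maximal passing probability is a concave, piecewise linear function of the allowed cost. Each of its vertices is the unique optimal pair of cost and passing probability for some $\alpha_2>0$. The vertices are therefore attained by nested threshold rules.

Mix adjacent vertices using one uniform variable. This gives a nested family that is optimal at every allowed cost. Its cost equals the allowance up to the last vertex and is constant afterwards, which proves the increment bound. ∎

### Proof of Lemma A.1

By Hoeffding's inequality and $K=O(T)$, with probability $1-O(T^{-2})$ every average of $t\le T$ race samples is within $\sqrt{2\lambda/t}$ of its mean. On this event, an arm with mean $v_S$ is never dropped. The reference value in round $t$ is thus within $\sqrt{2\lambda/t}$ of $v_S$.

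Arm $i$ is consequently dropped once $v_S-\mu_i\ge2\Lambda/\sqrt t$, and it is not dropped while $v_S-\mu_i\le\Lambda/(2\sqrt t)$. The race has $\Lambda^2\xi^{-2}$ rounds. So arm $i$ is pulled between $\Lambda^2/(4e_i^2)$ and $5\Lambda^2/e_i^2$ times. The lower bound gives $|\hat\mu_i-\mu_i|=\tilde O(e_i/\Lambda)$.

Finally, an arm with mean below $v_S-\xi$ has an estimate below $v_S-\xi/2$. An arm with mean $v_S$ has an estimate above that level. ∎
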